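\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\eqd{\overset{d}{=}}
\newcommand{\oo}[1]{\mathbf{1}_{[#1]}}

\title{From couplings to encoders, one bit at a time:\\a simpler VEGAN recipe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bousquet, Gelly, Tolstikhin, Simon-Gabriel, and Sch\"olkopf~\cite{BGT17} on which Wasserstein auto-encoders rest: the optimal transport (OT) cost between a data distribution $P_X$ and a deterministic latent variable model $P_G$ is the infimum of the reconstruction cost over encoders that reproduce the prior.
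The standard complete argument uses the gluing lemma, and through it the disintegration theorem.
We give a proof that uses neither.
It samples a data point bit by bit given a model output $Y$, and then substitutes $G(Z)$ for $Y$.
The only computation is a one-line induction step about a biased coin.
The proof covers all measurable costs and decoders, and all data distributions and priors.
\end{abstract}

\section{Introduction}
Generative models are often trained together with an encoder, which sends a data point to a latent code from which the point can be approximately recovered.
Optimal transport explains why this is sensible.
By Theorem~1 of \cite{BGT17}, transporting $P_X$ to the distribution $P_G$ of $G(Z)$, $Z\sim P_Z$, costs exactly as much as auto-encoding $P_X$ with decoder $G$ under the constraint that the codes have distribution $P_Z$.
This identity later became the starting point of Wasserstein auto-encoders \cite{TBGS18}.

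One half of the identity is immediate, since encoding followed by decoding produces a coupling of $P_X$ and $P_G$.
The other half asks for an encoder that realizes a given coupling.
This looks like a problem of inverting $G$, a map that is only measurable and may be far from injective, and it is normally handed over to the theory of regular conditional distributions.

The purpose of this note is to solve that problem directly. Our contributions are the following.
\begin{enumerate}
\item
We prove all the identities of \cite[Theorem 1]{BGT17} (Theorem~\ref{thm:main} below) by applying one coin-tossing construction twice.
The argument needs only conditional probabilities of single events.
It never makes different conditional probabilities compatible, extends a set function to a measure, or glues two distributions (Section~\ref{sec:gluing}).
\item
We show that the theorem itself implies the disintegration theorem (Proposition~\ref{prop:converse}).
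A proof that quotes disintegration therefore quotes the substance of the result, and proofs should be compared with this step written out.
\item
We locate the role of the latent space.
It may be arbitrary in the identities between coupling problems, whereas the encoder identity is false without some regularity (Proposition~\ref{prop:latent}).
\end{enumerate}
The two propositions are commentary and are not used in the proof of the theorem.

\paragraph{Related work}
The proof in \cite[Appendix B.1]{BGT17}, repeated in \cite{TBGS18}, observes that $Y=G(Z)$ is conditionally independent of $X$ given $Z$.
It leaves implicit why a given coupling of $(X,Y)$ extends to a suitable triple $(X,Y,Z)$.
The gluing lemma \cite[Lemma 7.6]{V03} supplies the extension, and this gives the simplest complete proof known to us.
Statements of the same kind about couplings of push-forward measures appear in \cite[Lemma 6]{PC19} and \cite[Lemma 6.1]{TLD23}.
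Patrini et al.~\cite{P19} take another route, through the equality of the Monge and Kantorovich problems, for non-atomic $P_X$ and continuous costs.
Lee et al.~\cite{LSLW24} report an error in the way that argument inverts $G$, and give a proof for injective $G$.
This route yields deterministic encoders, but its extra assumptions exclude cases of the original theorem.

The ideas we use have a long history.
The \emph{statement} of our Lemma~\ref{lemma:bits} is the classical transfer, or noise outsourcing, theorem \cite[Theorem 6.10]{K02}, and the device of feeding a sampler an input with the same distribution comes from there.
In \cite{K02} it is deduced from the existence of regular conditional distributions.
Liang \cite{L26} uses noise outsourcing to parametrize encoders, taking the OT identity as known.
Sampling one coordinate at a time is the inverse of Rosenblatt's transformation \cite{R52}, and for binary coordinates it is the sampler of autoregressive models such as \cite{LM11}.
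It is used to prove noise outsourcing for real vectors in \cite[Appendix D]{ASAW13}, again starting from conditional distribution functions.
Our point is that, when the coordinates are bits, no conditional distributions are needed to start with, and the induction alone proves the OT identity.
We have not seen the theorem proved in this way, although the bitwise proof of the lemma may well be folklore.

\medskip
Section~\ref{sec:prelim} fixes the setting and lists the facts we use.
Section~\ref{sec:main} explains the construction and states the theorem.
Section~\ref{sec:implications} compares it with the gluing argument, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} contains the proofs, beginning with that of the theorem.

\section{Notations and preliminaries}
\label{sec:prelim}
Our notation follows \cite{BGT17}.
The data space $\X$ and the latent space $\Z$ carry probability distributions $P_X$ and $P_Z$.
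The \emph{decoder} $G\colon\Z\to\X$ and the \emph{cost} $c\colon\X\times\X\to[0,\infty]$ are measurable, and $P_G$ is the distribution of $G(Z)$ for $Z\sim P_Z$.
Products carry the product $\sigma$-algebra, and $\eqd$ means equality in distribution.
Writing $\cP(P,P')$ for the set of joint distributions with marginals $P$ and $P'$, called \emph{couplings}, the OT cost is
\[
W_c(P_X,P_G):=\inf_{\Gamma\in\cP(P_X,P_G)}\E_{(X,Y)\sim\Gamma}[c(X,Y)].
\]
An \emph{encoder} is a Markov kernel $Q$ from $\X$ to $\Z$: each $Q(\cdot|x)$ is a probability distribution and each $x\mapsto Q(C|x)$ is measurable.
Its \emph{aggregated posterior} is $Q_Z:=\int Q(\cdot|x)\,P_X(dx)$.

\subsection{Bits and coins: the ingredients}
\label{sec:ingredients}
A space $\cS$ is \emph{standard Borel} if it is a Borel subset of a complete separable metric space, with its Borel $\sigma$-algebra.
This includes the data space $\R^d$ of \cite{BGT17}.
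All we need from a nonempty space of this kind is that its points can be written in binary: there are measurable maps
\begin{equation}
\label{eq:code}
b\colon\cS\to\{0,1\}^\N,\qquad r\colon\{0,1\}^\N\to\cS,\qquad r(b(s))=s\quad\text{for all }s\in\cS.
\end{equation}
Indeed, take a dense sequence $(a_j)$ in the ambient space and let $b(s)$ list the bits $\oo{\mathrm{dist}(s,a_j)<1/k}$ for $j,k\geq1$.
Let $r$ return $\lim_k a_{j(k)}$, where $j(k)$ is the first $j$ whose bit $(j,k)$ equals $1$.
If this limit is undefined or lies outside $\cS$, which is a measurable condition by Cauchy's criterion, let $r$ return a fixed point of $\cS$.

Next, let $T$ be a random variable in any measurable space and let $B$ be a random bit.
The measure $A\mapsto\Pr(T\in A,B=1)$ is bounded by the distribution of $T$.
By the Radon--Nikodym theorem there is a measurable function $p$ with values in $[0,1]$ such that
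\begin{equation}
\label{eq:coin}
\Pr(T\in A,\,B=1)=\E\bigl[\oo{T\in A}\,p(T)\bigr]\quad\text{for all measurable }A.
\end{equation}
This is the usual definition of $p(T)=\Pr(B=1|T)$.

Besides \eqref{eq:code} and \eqref{eq:coin}, the proof of the theorem uses Fubini's theorem and the fact that two probability distributions agreeing on a generating algebra are equal.
Throughout, $U=(U_1,U_2,\dots)$ is a sequence of independent variables, uniform on $[0,1]$.

\section{From couplings to encoders}
\label{sec:main}
We first describe the construction informally and then state what it proves.

\subsection{Substitution in the couplings}
Suppose for a moment that all spaces are finite.
Read a coupling from the model towards the data, as $\gamma(x,y)=\gamma(x|y)\,p_G(y)$, and substitute $G(z)$ for $y$:
\[
\pi(x,z):=\gamma\bigl(x\,|\,G(z)\bigr)\,p_Z(z).
\]
Summing over $x$ gives $p_Z(z)$, and summing over those $z$ with $G(z)=y$ gives back $\gamma(x,y)$.
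Thus $\pi(z|x)$ is an encoder that realizes $\gamma$.

In general spaces the difficulty is to give a meaning to $\gamma(x|y)$ and $\pi(z|x)$.
However, it is enough to be able to \emph{sample} from them.
To sample $X$ given $Y$, write $X$ in binary and draw each bit by tossing a coin, whose bias is given by \eqref{eq:coin} in terms of $Y$ and the earlier bits.
The biases need not satisfy any consistency condition, because every choice of numbers in $[0,1]$ defines a sampler.
Running this sampler on $G(Z)$ couples the data with the code.
A second sampler of the same kind, for the code given the data, is the encoder.

\subsection{Formal statement}
Consider triples $(X,Y,Z)$ in which $X\sim P_X$, $Z\sim P_Z$, $(Y,Z)\eqd(G(Z),Z)$, and $X$ and $Y$ are conditionally independent given $Z$.
As in \cite{BGT17}, let $\cP_{X,Y}$ be the set of the resulting distributions of $(X,Y)$, and let $W_c^\dagger(P_X,P_G)$ be the infimum of $\E[c(X,Y)]$ over this set.

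\begin{theorem}[{\cite[Theorem 1]{BGT17}}]
\label{thm:main}
Let $\X$ and $\Z$ be standard Borel. For all $P_X$, $P_Z$ and all measurable $G$ and $c$,
\begin{align}
\label{eq:main-1}
W_c(P_X,P_G)=W_c^\dagger(P_X,P_G)
&=\inf_{P\in\cP(P_X,P_Z)}\E_{(X,Z)\sim P}\bigl[c\bigl(X,G(Z)\bigr)\bigr]\\
\label{eq:main-2}
&=\inf_{Q\colon Q_Z=P_Z}\E_{P_X}\E_{Q(Z|X)}\bigl[c\bigl(X,G(Z)\bigr)\bigr].
\end{align}
The identities \eqref{eq:main-1} hold for an arbitrary measurable space $\Z$.
\end{theorem}

\begin{remark}
The proof (Appendix~\ref{app:main}) shows that the four problems range over the same set of joint distributions of a data point and its reconstruction.
Hence if one infimum is attained, all of them are.
The encoder is obtained in the implicit form $Z=e(X,U)$, with $e$ measurable.
\end{remark}

\section{Implications: relations to gluing and disintegration}
\label{sec:implications}
We now say in what sense the proof is simpler, and why its hypothesis on $\Z$ is there.

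\subsection{The steps that disappear: relation to the gluing lemma}
\label{sec:gluing}
The \emph{disintegration theorem} says that for random variables $V,W$ in standard Borel spaces there is a Markov kernel $K$ such that $(V,W)$ has distribution $P_V(dv)K(dw|v)$.
The gluing proof uses it to join $\Gamma$ and the distribution of $(G(Z),Z)$ along their common marginal $P_G$.
It then checks that $Y=G(Z)$ almost surely in the resulting triple, and disintegrates once more to obtain $Q$.
With disintegration as a black box this takes only a few lines.
But the black box is, up to a passage to the limit, a special case of what is being proved.

\begin{proposition}
\label{prop:converse}
The equality of $W_c(P_X,P_G)$ and the infimum in \eqref{eq:main-2}, for the cost $c(x,y)=\oo{x\neq y}$ and coordinate projections $G$, implies the disintegration theorem.
\end{proposition}

Table~\ref{tab:compare} therefore compares the two arguments in full, using the textbook proof of disintegration \cite[Theorem 6.3]{K02}.
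Both start from a coding of the space and the Radon--Nikodym theorem.
The saving is in what follows.
Conditional probabilities of half-lines must be monotone and one-sidedly continuous in the threshold before they define a measure, and arbitrary versions have to be repaired to achieve this.
Conditional probabilities of successive bits can be used as they come.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.44\linewidth}p{0.26\linewidth}}
\toprule
Task & Gluing proof & Present proof\\
\midrule
Obtain densities & One for each rational threshold & One for each bit\\[3pt]
Make them compatible & Discard a null set and regularize to distribution functions & Not needed\\[3pt]
Assemble them & Construct Lebesgue--Stieltjes measures and prove that they form a kernel & Toss coins\\[3pt]
Check the joint distribution & Pass from rational to real thresholds, then to all sets & Induct on the bits, then pass to all sets\\[3pt]
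Bring in $G$ & Glue a triple, check its two marginals, deduce $Y=G(Z)$ almost surely & Substitute $G(Z)$ for $Y$\\[3pt]
Obtain $Q$ & Disintegrate again & Use the sampler again\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}, starting from the same basic facts.}
\label{tab:compare}
\end{table}

\subsection{The latent space: relation to the original statement}
The authors of \cite{BGT17} leave $\Z$ unspecified and pass freely from a joint distribution of $(X,Z)$ to its conditional distribution $Q(Z|X)$.
Whenever that passage is legitimate, \eqref{eq:main-2} is a rewriting of \eqref{eq:main-1}, which we prove for every $\Z$.
For standard Borel $\Z$ we prove the passage as well.
Some such condition has to be understood in the original statement:

\begin{proposition}
\label{prop:latent}
For $\X=[0,1]$ and $c(x,y)=\oo{x\neq y}$ there are a measurable space $\Z$, distributions $P_X,P_Z$, and a measurable $G$ for which the values in \eqref{eq:main-1} are $0$ and the infimum in \eqref{eq:main-2} is $1$.
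\end{proposition}

\section{Conclusion}
\label{sec:conclusion}
The encoder form of optimal transport follows from one elementary observation: a coin with the correct bias extends an equality of distributions by one bit.
Iterating it gives first the coupling between data and codes and then the encoder, with no continuity assumption on the cost or the decoder.
The construction is an existence proof, and it does not address how well a restricted family of encoders, such as a fixed network architecture, approximates the infimum.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
The sampler of Section~\ref{sec:main} is the content of the next lemma.

\begin{lemma}
\label{lemma:bits}
Let $(V,W)$ be a random pair, with $V$ in any measurable space and $W$ in a standard Borel space.
There is a measurable map $f$ such that
\[
\bigl(V',f(V',U)\bigr)\eqd(V,W)\quad\text{whenever $V'\eqd V$ and $V'$ is independent of $U$.}
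\]
\end{lemma}
\begin{proof}
With $b,r$ as in \eqref{eq:code}, write $b(W)=(B_1,B_2,\dots)$ and $T_n=(V,B_1,\dots,B_n)$.
Let $p_n$ be the function given by \eqref{eq:coin} for the pair $(T_{n-1},B_n)$.
Starting from $T'_0=V'$, define
\[
B'_n=\oo{U_n<p_n(T'_{n-1})},\qquad T'_n=(V',B'_1,\dots,B'_n).
\]
We have $T'_0\eqd T_0$.
Suppose $T'_{n-1}\eqd T_{n-1}$.
Since $U_n$ is independent of $T'_{n-1}$, for every measurable~$A$
\[
\Pr(T'_{n-1}\in A,\,B'_n=1)
=\E\bigl[(\mathbf{1}_A\,p_n)(T'_{n-1})\bigr]
=\E\bigl[(\mathbf{1}_A\,p_n)(T_{n-1})\bigr]
=\Pr(T_{n-1}\in A,\,B_n=1).
\]
The same equality for the bit value $0$ follows by subtraction, so $T'_n\eqd T_n$.
Sets that involve only finitely many bits form a generating algebra, and therefore $(V',B'_1,B'_2,\dots)\eqd(V,b(W))$.
Take $f(V',U):=r(B'_1,B'_2,\dots)$.
The recursion defines $f(v,u)$ measurably for all $(v,u)$.
\end{proof}

Let $\mathcal{L}$ be the set of distributions of $(X,G(Z))$ as $(X,Z)$ ranges over couplings of $P_X$ and $P_Z$.
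Let $\mathcal{E}$ be the subset obtained from couplings of the form $P_X(dx)Q(dz|x)$.
Then
\[
\mathcal{E}\subseteq\mathcal{L}\subseteq\cP_{X,Y}\subseteq\cP(P_X,P_G).
\]
The outer inclusions hold by definition.
For the middle one use the triple $(X,G(Z),Z)$: given $Z$, a function of $Z$ is independent of every other variable.
The four quantities in the theorem are the infima of $\int c\,d\Gamma$ over these four sets, so it suffices to show that each $\Gamma\in\cP(P_X,P_G)$ lies in $\mathcal{E}$.
Take $(X,Y)\sim\Gamma$, $Z\sim P_Z$, and $U$ independent.

\emph{The coupling.}
Apply the lemma to the pair $(Y,X)$, with $V'=G(Z)\eqd Y$.
It gives $\tilde X=f(G(Z),U)$ such that
\[
\bigl(\tilde X,G(Z)\bigr)\sim\Gamma.
\]
In particular $\tilde X\sim P_X$, so $\Gamma\in\mathcal{L}$.
This proves \eqref{eq:main-1}, with no assumption on $\Z$.

\emph{The encoder.}
For standard Borel $\Z$, apply the lemma to the pair $(\tilde X,Z)$, with $V'=X\eqd\tilde X$.
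It gives a measurable map $e$ such that
\[
\bigl(X,e(X,U)\bigr)\eqd(\tilde X,Z).
\]
Let $Q(\cdot|x)$ be the distribution of $e(x,U)$.
By Fubini's theorem $Q$ is an encoder and the left-hand side has distribution $P_X(dx)Q(dz|x)$.
So $(\tilde X,Z)$ has this distribution too, which gives $Q_Z=P_Z$ and $\Gamma\in\mathcal{E}$.
This proves \eqref{eq:main-2}.\qed

\subsection{Proof of Proposition \ref{prop:converse}}
Given $(V,W)$, let $P_Z$ be its distribution, $G(v,w)=v$, and $P_X=P_G=P_V$.
For $c(x,y)=\oo{x\neq y}$ we have $W_c(P_X,P_G)=0$.
Hence there are encoders $Q_n$ with aggregated posterior $P_Z$ and cost at most $2^{-n}$.
Let $K_n(\cdot|x)$ be the second marginal of $Q_n(\cdot|x)$, and put $\mu_n(dx,dw)=P_X(dx)K_n(dw|x)$.
If $X\sim P_X$ and $(V',W')\sim Q_n(\cdot|X)$, then $(X,W')\sim\mu_n$ and $(V',W')\sim P_Z$ differ with probability at most $2^{-n}$.
Thus
\begin{equation}
\label{eq:tv}
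|\mu_n(D)-P_Z(D)|\leq2^{-n}\quad\text{for all measurable }D.
\end{equation}

Let $\{C_j\}$ be a countable algebra generating the $\sigma$-algebra of the space of $W$.
The total variation distance between $K_n(\cdot|x)$ and $K_{n+1}(\cdot|x)$ is the measurable function
\[
d_n(x)=\sup_j\bigl(K_n(C_j|x)-K_{n+1}(C_j|x)\bigr).
\]
Let $j(x)$ be the first index at which the difference exceeds $d_n(x)-2^{-n}$.
Applying \eqref{eq:tv} for $n$ and $n+1$ to $D=\{(x,w)\colon w\in C_{j(x)}\}$ gives $\int d_n\,dP_X\leq3\cdot2^{-n}$.
So $\sum_n d_n(x)<\infty$ for $P_X$-almost every $x$, and for these $x$ the distributions $K_n(\cdot|x)$ converge in total variation to a distribution $K(\cdot|x)$.
Set $K=K_1$ elsewhere.
Then $K$ is a Markov kernel, and \eqref{eq:tv} with dominated convergence gives $P_V(dv)K(dw|v)=P_Z(dv,dw)$.\qed

\subsection{Proof of Proposition \ref{prop:latent}}
We adapt the classical use of a non-measurable set, going back to Dieudonn\'e, to obstruct conditional distributions.
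Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $\Z\subset[0,1]$ have inner measure $0$ and outer measure $1$ \cite[\S16]{H50}.
Its measurable sets are taken to be $A\cap\Z$ with $A\subseteq[0,1]$ Borel.
The formula $P_Z(A\cap\Z)=\lambda(A)$ defines a probability distribution, because Borel sets disjoint from $\Z$ are null.
With $G(z)=z$ and $P_X=\lambda$ we have $P_G=P_X$, so the values in \eqref{eq:main-1} are $0$.

For any encoder $Q$, the function $s(x)=\int\oo{G(z)=x}\,Q(dz|x)$ is measurable and vanishes outside $\Z$.
The set $\{s>0\}$ is then a Borel subset of $\Z$, hence null.
So every encoder has cost $1-\int s\,d\lambda=1$.
The constant encoder $Q(\cdot|x)=P_Z$ satisfies the constraint, and the infimum in \eqref{eq:main-2} is therefore $1$.\qed

\end{document}
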